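\documentclass[onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\St}{\mathsf S}
\newcommand{\one}{\mathbf 1}
\newcommand{\id}{\mathrm{id}}
\newcommand{\CR}{\mathbf{CR}}
\newcommand{\regret}{\mathbf{Regret}}
\newcommand{\bT}{\mathbf T}
\newcommand{\brho}{\boldsymbol\rho}
\newcommand{\bom}{\boldsymbol\omega}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\E}{\mathbb E}

\begin{document}

\title{Limits on Competitive Channel-Capacity\\ for Quantum Messages}
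\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Langberg and Sabag evaluate a rateless code for an unknown channel by its competitive ratio and its regret. For classical messages, the ratio is $1$ whenever the candidate channels share an optimal input. We show that this guarantee cannot be extended to quantum messages. We consider finite families of finite-dimensional channels of positive quantum capacity, without feedback or preshared entanglement. Our main result is a single-letter characterization of the achievable expected decoding times for \emph{mutually degradable} families, in which the output of each channel can simulate the environment of every channel. Erasure and dephasing families are examples. In such a family, the rate on a channel of capacity $Q_s$ is at most $(Q_s+Q_{\min})/2$. If the channels also share an optimal input, one code attains all these rates, and the optimal ratio is $(1+Q_{\min}/Q_{\max})/2$. For a noiseless $d$-dimensional channel paired with an arbitrary channel of positive quantum capacity, the optimal ratio is the entanglement-assisted quantum capacity of the latter divided by $\log d$. An example shows that the bound $(Q_s+Q_{\min})/2$ can fail for general families.
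\end{abstract}

\section{Introduction}

A sender who does not know the channel can plan for the worst case, or can let the receiver decide how long to listen. The first choice leads to the compound capacity. The second leads to rateless codes \cite{SF,Luby}, whose rate adapts to the channel in use. Langberg and Sabag \cite{LS} proposed to judge such a code against a code designed for the true channel. The \emph{competitive ratio} is the worst quotient of the two rates over a finite family of channels, and the \emph{regret} is their worst difference.

The codes of \cite{LS} rest on an accumulation principle. The sender follows a schedule of input distributions, and the receiver decodes $k$ bits once the mutual information accumulated through its own channel reaches $k$. The other channels affect only the choice of the schedule. In particular, uncertainty is free when one input distribution is optimal for the whole family, as it is for erasure channels. Competitive analysis in more general models is left open in \cite{LS}.

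In this work we show that the principle reaches a limit at quantum messages. The natural guess is that coherent information simply replaces mutual information. Up to regularization, this substitution is correct for a known channel \cite{Devetak} and for a compound channel \cite{BBN}. For rateless codes it is false, already for two erasure channels.

The reason is that qubits cannot be copied. A prefix of the codeword that delivers the message over a good channel might instead have been sent over a bad one. If the environment of the bad channel learns about the message from that prefix, no later transmission can repair the damage. Every prefix must therefore be protected against every channel in the family.

\subsection{Our results and related work}

Throughout, the family is finite, its channels have quantum capacities $Q_s>0$, and there is no feedback or preshared entanglement. As in \cite{LS}, rate is message length divided by expected decoding time.

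Theorem~\ref{th:lb} is a lower bound on the decoding time. If the output of channel $s$ can simulate the environment of channel $s'$, then the rate on channel $s$ is at most $(Q_s+Q_{s'})/2$. Theorem~\ref{th:main} gives a coding scheme for every family, and shows that it is optimal when this simulation is possible for all pairs. For such families with a common optimal input, a rateless code recovers exactly half of the gap between the compound capacity and the true capacity (Corollary~\ref{cor:half}).

Theorem~\ref{th:ea} solves every family consisting of a noiseless channel and one other channel. Its answer is single-letter even when the quantum capacity of the second channel is unknown. Section~\ref{sec:examples} works out several examples, including one showing that the simulation hypothesis cannot be removed.

\subsubsection{Related work}
Classical rateless coding for a family of channels was studied by Shulman and Feder \cite{SF}, and the competitive framework of \cite{LS} was extended to arbitrarily varying channels in \cite{LS2}. Bjelakovi\'c, Boche and N\"otzel \cite{BBN} determined the quantum capacity of compound channels at a fixed rate; see \cite{Rizzo} for recent work on universal quantum coding. We are not aware of an earlier characterization of rateless quantum communication over memoryless channels.

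The closest earlier result that we know is in quantum secret sharing. Senthoor and Sarvepalli \cite{SS} construct threshold schemes with $2r-1$ shares in which a combiner contacting any $a\ge r$ parties downloads $a/(a-r+1)$ qudits per secret qudit, and they show that this is optimal. This is a combinatorial counterpart of our erasure example in the limit $p_{\max}\to1/2$. It concerns exact recovery and the loss of whole shares. The need to protect each prefix also arises in secure hybrid ARQ \cite{Tang}. Quantum transmission is more restrictive than secrecy, as our dephasing example shows.

Our scheme uses the resource accounting of the father protocol \cite{DHW} and the random-subspace calculation of \cite{HHWY}. We apply that calculation repeatedly, in the spirit of random tensor networks \cite{RTN}. Our converse builds on the conditional-entropy argument of Devetak and Shor \cite{DS} and its one-shot form by Morgan and Winter \cite{MW}. Those works, like the recent strong converses \cite{Kondra,CT,BT}, bound the rate of one channel by its capacity. Here two channels interact, and the bound can lie strictly below that capacity.

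\section{Model: Competitive analysis for quantum communication}

Let $\{\cN_s\}_{s\in\cS}$ be $n=|\cS|$ distinct quantum channels from $A$ to $B$. Both systems are finite-dimensional, and $d=\dim A$. One of the channels is used repeatedly, and neither party is told which.

Logarithms are to base two, $H$ is the von Neumann entropy, and $\St(X)$ is the set of states on a system $X$. A channel $\cK$ has a complementary channel $\cK^c$, whose output is the environment. Its coherent information is
\[
I_c(\rho,\cK)=H(\cK(\rho))-H(\cK^c(\rho)).
\]
We write $I_s(\rho)=I_c(\rho,\cN_s)$. The quantum capacity is $Q_s=\sup_v\frac1v\max_\sigma I_c(\sigma,\cN_s^{\otimes v})$ \cite{Devetak}. We assume that all $Q_s$ are positive, and denote the smallest and largest by $Q_{\min}$ and $Q_{\max}$.

\subsection{Code}
The message $M$ consists of $k$ qubits, in a maximally entangled state $\Phi$ with a reference $R$. The encoder is a sequence of channels $\cE_t:M\to A^t$ such that discarding the last output of $\cE_{t+1}$ gives $\cE_t$.

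After each channel use, the decoder applies a quantum instrument to everything it holds. It then either continues, or stops and outputs $k$ qubits $\hat M$. Let $\tau$ be the stopping time. Let $\cD_t:B^t\to\hat M$ be the completely positive, trace-nonincreasing map describing the output on the event $\{\tau\le t\}$. The error on channel $s$ is
\[
1-\lim_{t\to\infty}\langle\Phi|(\id_R\otimes\cD_t\circ\cN_s^{\otimes t}\circ\cE_t)(\Phi)|\Phi\rangle ,
\]
and $\epsilon_k$ denotes its maximum over $s$.

\begin{definition}
A vector $\bT\in(0,\infty)^{\cS}$ is achievable if there is a sequence of codes with $\epsilon_k\to0$ and $\limsup_k\E_s[\tau]/k\le T_s$ for all $s$. With $\cT$ the set of achievable vectors, define
\[
\CR=\sup_{\bT\in\cT}\min_s\frac1{Q_sT_s},\qquad
\regret=\inf_{\bT\in\cT}\max_s\Big(Q_s-\frac1{T_s}\Big).
\]
\end{definition}

The set $\cT$ is closed, by a diagonal argument, and it is nonempty in every case where we evaluate these metrics. The benchmark $Q_s$ is the best rate of a code that knows $s$. A stopping rule does not raise it, by the strong converse \cite{CT,BT}, although our proofs do not use this fact.

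\begin{definition}
We say that $s$ \emph{covers} $s'$ if $\cN_{s'}^c=\mathcal M\circ\cN_s$ for some channel $\mathcal M$. The family is \emph{mutually degradable} if $s$ covers $s'$ for all $s,s'\in\cS$, including $s=s'$.
\end{definition}

For a single channel this is ordinary degradability. A noiseless (isometric) channel covers every channel.

\section{Main results}

\subsection{A lower bound on the decoding time}

We begin with an informal argument for a decoder that stops at a fixed time $t$. Suppose that $s$ covers $s'$. Dilating $\cN_s$ and then $\mathcal M$ gives an isometry $V:A\to FEE'$. Here $E$ is the environment of $\cN_s$, the pair $FE'$ holds its output, and $E'$ is the environment of $\cN_{s'}$. The pair $FE$ is complementary to $E'$, so it has the entropy of the output of $\cN_{s'}$. Hence, for every input $\rho$,
\begin{equation}\label{eq:identity}
H(F|E')+H(F|E)=I_s(\rho)+I_{s'}(\rho).
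\end{equation}
Decoding on channel $s$ at time $t$ requires $I(R;F^tE'^t)\approx2k$. Decoding on channel $s'$ at any time requires $I(R;E'^t)\approx0$. The difference is $I(R;F^t|E'^t)\le H(F^t|E'^t)+H(F^t|E^t)$, and both terms are subadditive. This suggests the following bound, which we prove for arbitrary stopping rules in Section~\ref{sec:con}.

\begin{theorem}[Lower bound]\label{th:lb}
If $s$ covers $s'$, then every $\bT\in\cT$ satisfies
\[
\frac1{T_s}\le\frac12\max_\rho\big(I_s(\rho)+I_{s'}(\rho)\big)\le\frac{Q_s+Q_{s'}}2 .
\]
\end{theorem}

\subsection{The optimal competitive ratio and regret}

A \emph{schedule} has $n$ phases. Phase $j$ has a normalized length $\Delta_j\ge0$ and an input state $\rho_j\in\St(A)$. Put
\[
t_j=\sum_{i\le j}\Delta_i,\qquad J_s(t_j)=\sum_{i\le j}\Delta_iI_s(\rho_i).
\]
Let $\cT_0$ be the set of vectors $\bT$ for which there is a schedule such that each $T_s$ is one of $t_1,\dots,t_n$ and
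\begin{equation}\label{eq:rule}
J_s(T_s)+J_{s'}(T_s)\ge2\qquad\text{for all }s,s'\in\cS .
\end{equation}
The accumulation principle of \cite{LS} corresponds to imposing only the constraints with $s'=s$.

\begin{theorem}[Competitive quantum capacity]\label{th:main}
For every family, $\cT$ contains the closure of $\conv\cT_0+[0,\infty)^{\cS}$. For a mutually degradable family the two sets are equal, and so
\[
\CR=\sup_{\bT\in\conv\cT_0}\min_s\frac1{Q_sT_s},\qquad
\regret=\inf_{\bT\in\conv\cT_0}\max_s\Big(Q_s-\frac1{T_s}\Big).
\]
\end{theorem}

The convex hull appears because the encoder may choose its schedule at random.\footnote{The formula in \cite{LS} has no convex hull. Such mixing is also available to a classical encoder, which can use message bits as coins. Our comparisons use only the achievability part of \cite{LS}.} By Carath\'eodory's theorem, $n+1$ schedules suffice, so these expressions are single-letter.

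\begin{corollary}\label{cor:half}
Every mutually degradable family satisfies
\[
\CR\le\frac12\Big(1+\frac{Q_{\min}}{Q_{\max}}\Big),\qquad
\regret\ge\frac{Q_{\max}-Q_{\min}}2 .
\]
If in addition some state $\rho$ has $I_s(\rho)=Q_s$ for all $s$, then both bounds are equalities and
\[
\cT=\{\bT:\ 1/T_s\le(Q_s+Q_{\min})/2\ \text{ for all }s\}.
\]
\end{corollary}

\begin{IEEEproof}
Apply Theorem~\ref{th:lb} with $Q_{s'}=Q_{\min}$. For the second part, use $\rho$ in every phase. Then $J_s(t)=tQ_s$, so $T_s=2/(Q_s+Q_{\min})$ satisfies \eqref{eq:rule}.
\end{IEEEproof}

\subsection{Connecting $\CR$ and entanglement assistance}

The entanglement-assisted quantum capacity of a channel $\cN$ is
\[
Q_E(\cN)=\tfrac12\max_\rho\big(H(\rho)+I_c(\rho,\cN)\big),
\]
and it is at least the unassisted quantum capacity \cite{BSST}. It appears in our problem although no entanglement is supplied.

\begin{theorem}\label{th:ea}
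Let the family consist of a noiseless channel and any other channel $\cN$ of positive quantum capacity. Then
\[
\CR=\frac{Q_E(\cN)}{\log d},\qquad \regret=\log d-Q_E(\cN).
\]
\end{theorem}

The proof is in Appendix~\ref{app:ea}. Intuitively, the part of the codeword that has not yet been sent plays the role of the assisting entanglement.

\section{Examples}\label{sec:examples}

We write $h$ for the binary entropy function. Each family below is finite.

\noindent{\bf $\bullet$ Erasure channels:}
Let $\cN_s$ erase a qubit with probability $p_s<1/2$. Its capacity is $1-2p_s$ \cite{BDS}, attained by the maximally mixed input. The complement of $\cN_{s'}$ erases with probability $1-p_{s'}\ge p_s$, so the family is mutually degradable. By Corollary~\ref{cor:half}, the optimal rates are $1-p_s-p_{\max}$, and
\[
\CR=\frac{1-p_{\min}-p_{\max}}{1-2p_{\min}},\qquad\regret=p_{\max}-p_{\min}.
\]
Thus no rateless quantum code achieves capacity at two different erasure probabilities below $1/2$. For fixed $p_{\min}$, the ratio tends to $1/2$ as $p_{\max}\to1/2$. For classical messages it is $1$.

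\noindent{\bf $\bullet$ Dephasing channels:}
Let $\cN_s(\rho)=(1-p_s)\rho+p_sZ\rho Z$ with $p_s<1/2$. Each environment depends only on the diagonal of $\rho$, which every channel preserves, so the family is mutually degradable. The capacity $1-h(p_s)$ is attained by the maximally mixed input \cite{DS}. The optimal rates are therefore $1-\frac12(h(p_s)+h(p_{\max}))$.

This loss is not explained by secrecy alone. The inputs $|+\rangle,|-\rangle$ turn $\cN_s$ into a binary symmetric channel, and they give the environment the same state. A classical rateless code on these inputs sends perfectly secret bits at the full rate $1-h(p_s)$ on every channel.

\noindent{\bf $\bullet$ Depolarizing channels:}
Let $\cN_s$ apply each of the three Pauli errors with probability $p_s/3$, where $p_{\min}=0$ and $p_{\max}\le1/10$. Put $g(p)=h(p)+p\log3$. We claim that
\[
\CR=1-g(p_{\max})/2 .
\]
The right side is $Q_E$ of the noisiest channel \cite{BSST}, so Theorem~\ref{th:lb} gives the upper bound. The maximally mixed input has $I_s=1-g(p_s)$, so Theorem~\ref{th:main} achieves the rates $1-\frac12(g(p_s)+g(p_{\max}))$. Since $Q_s\le1-h(p_s)$ \cite{BDSW,Rains}, it suffices to check that $g(p_s)\le(2-g(p_{\max}))h(p_s)$. On $(0,1/10]$ both $g$ and $g/h$ increase. Evaluating at $1/10$ gives $g/h<1.34$ and $2-g>1.37$, which proves the claim.

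\noindent{\bf $\bullet$ A family that escapes the bound:}
For $d_0\ge16$ a power of two, let $\mathcal R$ be the random phase coupling channel of Smith and Smolin \cite{Rocket}, in its finite version based on the Clifford group. It has two $d_0$-dimensional inputs $A_1,A_2$. They show that its classical capacity, and hence its quantum capacity, is at most $2$. They also show that if $A_2$ is half of a maximally entangled pair, then a receiver holding the other half recovers $A_1$ perfectly.

Let $\cN_1$ transmit $A_1$ and discard $A_2$, and let $\cN_2$ apply $\mathcal R$. Let both also transmit one extra qubit perfectly. Then $Q_1=\log d_0+1$, and $1\le Q_2\le3$ by subadditivity of entropy.

After the preamble of Section~\ref{sec:ach}, the encoder sends the message through $A_1$ and halves of entangled pairs through $A_2$. The first receiver now decodes. The encoder then sends the retained halves, about $k$ qubits, with a capacity-achieving code for $\cN_2$. This achieves $T_1=1/\log d_0$ and $T_2=T_1+1/Q_2$, so
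\[
\CR\ge\frac{\log d_0}{\log d_0+3}\longrightarrow1,
\qquad\text{whereas}\qquad
\frac12\Big(1+\frac{Q_2}{Q_1}\Big)\longrightarrow\frac12 .
\]
The covering hypothesis in Theorem~\ref{th:lb} therefore cannot be dropped.

\section{Proof of Theorem~\ref{th:main}: Achievability}\label{sec:ach}

We use the following consequence of \cite[Theorem~1]{BBN}. Let $\{\cK_s\}$ be finitely many channels with a common input, and let $\omega$ be an input state. Then every positive rate below $\min_sI_c(\omega,\cK_s)$ is achievable for entanglement transmission, with an encoder that does not depend on $s$. Different output spaces can be embedded in their direct sum.

We will view all the phases as one channel use, in which receiver $s$ discards the phases after $T_s$. Any entropy in the discarded phases is subtracted from its coherent information. The next lemma lets us reduce that entropy.

\begin{lemma}\label{lem:compress}
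Let $\{\cK_s\}$ be finitely many channels with input $X$, and let $\rho\in\St(X)$, $r\ge0$ and $\delta>0$. There are an integer $l\ge1$ and a state $\omega$ on $X^l$ such that
\[
H(\omega)\le l(r+\delta),\qquad
I_c(\omega,\cK_s^{\otimes l})\ge l\big(\min\{r,I_c(\rho,\cK_s)\}-\delta\big)\quad\text{for all }s.
\]
\end{lemma}

\begin{IEEEproof}[Proof of achievability]
First take $\bT\in\cT_0$, with $T_s=t_{j(s)}$. We may assume that the $\Delta_j$ are rational: scaling them up slightly makes \eqref{eq:rule} strict, and they can then be perturbed. Put $t_0=0$ and
\[
r_j=\max\big\{0,\ \max_s\,(1-J_s(t_j))\big\}.
\]
Condition \eqref{eq:rule}, including its case $s'=s$, says that
\begin{equation}\label{eq:surplus}
J_s(t_{j(s)})-1\ge r_{j(s)} .
\end{equation}

\textbf{Input state:}
For an integer $N$ with all $N\Delta_i$ integral, let phase $i$ consist of $N\Delta_i$ copies of $A$. For $j\le j(s)$, let $\cK_{s,j}$ be the channel on phases $j+1,\dots,n$ that applies $\cN_s$ to every system in phases $j+1,\dots,j(s)$ and discards the rest. We claim that for every $0\le j\le n$ and $\delta>0$ there are $N$ and a state $\omega$ on phases $j+1,\dots,n$ with
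\begin{equation}\label{eq:induction}
I_c(\omega,\cK_{s,j})\ge N\big(1-J_s(t_j)-\delta\big)\qquad\text{whenever }j(s)\ge j .
\end{equation}

We use downward induction on $j$. For $j=n$ the left side is zero, and the claim follows from \eqref{eq:surplus}. Assume the claim for some $j\ge1$, and put $\rho=\rho_j^{\otimes N\Delta_j}\otimes\omega$. Coherent information is additive on product states, so
\[
I_c(\rho,\cK_{s,j-1})\ge N\big(1-J_s(t_{j-1})-\delta\big)\qquad\text{whenever }j(s)\ge j .
\]
Apply Lemma~\ref{lem:compress} to $\rho$ and these channels, with $r=Nr_{j-1}$ and slack $N\delta$. Group the systems of the resulting state $\omega'$ by phase, and put $N'=lN$.

If $j(s)\ge j$, then $\omega'$ has coherent information at least $N'(1-J_s(t_{j-1})-2\delta)$, because $r_{j-1}\ge1-J_s(t_{j-1})$. If $j(s)=j-1$, the channel discards everything, and \eqref{eq:surplus} gives
\[
I_c(\omega',\cK_{s,j-1})=-H(\omega')\ge-N'(r_{j-1}+\delta)\ge N'\big(1-J_s(t_{j-1})-\delta\big).
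\]
Since $\delta$ is arbitrary, the claim holds for $j-1$.

\textbf{Encoding:}
At $j=0$, \eqref{eq:induction} gives $\min_sI_c(\omega,\cK_{s,0})\ge N(1-\delta)$. By \cite{BBN}, one encoder transmits $k$ qubits over $l_k=\lceil k/(N(1-2\delta))\rceil$ uses of each $\cK_{s,0}$, with vanishing error. The sender applies this encoder. It transmits all systems of phase $1$, then all systems of phase $2$, and so on, and afterwards transmits a fixed state.

\textbf{Decoding:}
A receiver that knows $s$ needs only phases $1,\dots,j(s)$. It stops at time $l_kNT_s=kT_s/(1-2\delta)+O(1)$.

\textbf{Preamble:}
For a convex combination of points of $\cT_0$, the sender draws one of the corresponding finitely many codes at random. A preamble of length $O(\sqrt k)$ tells the receiver both $s$ and this choice, with probability tending to one. Indeed, the channels are distinct, so tomography on known inputs identifies $s$. Each channel is also nonconstant, since $Q_s>0$, so one repetition code per channel conveys the choice. The receiver stops at the time prescribed by its guesses, which is always $O(k)$. Wrong guesses thus add $o(k)$ to the expected time and $o(1)$ to the error. Let $\delta\to0$, and use that $\cT$ is closed and is preserved by increasing coordinates.
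\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:compress}]
If $r\ge H(\rho)$, take $l=1$ and $\omega=\rho$. Otherwise, by continuity, assume that $\rho$ has rational eigenvalues, and let $l\to\infty$ through multiples of their common denominator. Let $P$ project onto the strings of eigenvectors whose type is the spectrum of $\rho$. Its rank satisfies $D\ge2^{lH(\rho)}/\poly(l)$, so
\begin{equation}\label{eq:type}
P/D\le\poly(l)\,\rho^{\otimes l}.
\end{equation}
Let $\omega$ be maximally mixed on a Haar-random subspace of the range of $P$, of dimension $m=\lceil2^{lr}\rceil\le D$. Then $H(\omega)\le lr+1$ and $\E\omega=P/D$. By unitary invariance,
\[
\E[\omega\otimes\omega]=(P\otimes P)(\alpha\one+\alpha'\,\mathrm{Swap}),\qquad
\alpha=\frac{D-1/m}{D(D^2-1)}\le\frac2{D^2},\qquad
\alpha'=\frac{D/m-1}{D(D^2-1)}\le\frac2{mD^2}.
\]

Fix $s$ and a dilation $U:X\to BE$ of $\cK_s$. Let $H_B,H_E$ be the entropies of the marginals of $U\rho U^\dagger$, and let $\Pi_B,\Pi_E$ be the $\gamma$-typical projectors of their $l$-th tensor powers. Put
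\[
W=(\Pi_B\otimes\Pi_E)U^{\otimes l},\qquad \zeta=W(P/D)W^\dagger,\qquad \beta=\tr_EW\omega W^\dagger .
\]
By \eqref{eq:type} and typicality, $\E[1-\tr\beta]=1-\tr\zeta$ is exponentially small. Also $\|\zeta_B\|\le\poly(l)2^{-l(H_B-\gamma)}$, and likewise for $E$. The swap identity now gives
\[
\E\tr\beta^2\le2\tr\zeta_B^2+\frac2m\tr\zeta_E^2\le\poly(l)\,2^{-l(\min\{H_B,\,r+H_E\}-\gamma)} .
\]

By Markov's inequality, one subspace satisfies the bounds on $1-\tr\beta$ and $\tr\beta^2$ for all $s$, up to a constant factor. By gentle measurement, its output is within trace distance $o(1)$ of $\beta$, and its environment is within $o(1)$ of a state supported on $\Pi_E$. Fannes' inequality and the bound $H(\sigma)\ge-\log\tr\sigma^2$ yield
\[
I_c(\omega,\cK_s^{\otimes l})\ge l\big(\min\{H_B,r+H_E\}-\gamma\big)-l(H_E+\gamma)-o(l).
\]
Take $\gamma=\delta/3$ and $l$ large.
\end{IEEEproof}

\section{Proof of Theorems~\ref{th:lb} and \ref{th:main}: Converse}\label{sec:con}

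An arbitrary encoder need not follow a schedule, and it may even use a superposition of schedules. We extract a random schedule from the codeword by a hypothetical measurement. We then show that the probability of having stopped is asymptotically at most the probability that this schedule satisfies \eqref{eq:rule}.

For each finite-dimensional system $X$, fix an informationally complete measurement $\{M_x\}$ with finitely many outcomes. Fix Hermitian operators $O_x$ such that $\omega=\sum_x\tr(M_x\omega)O_x$ for all Hermitian $\omega$. Given $b$ blocks of $\ell$ copies of $X$, measure every copy. Let $\tilde\omega_i$ be the average of $O_x$ over the outcomes in block $i$, and let $\omega_i^*$ be the closest state in Hilbert--Schmidt norm. We call $(\omega_1^*,\dots,\omega_b^*)$ the \emph{estimate}.

Fix a sequence of codes achieving $\bT$, a number $\eta>0$ and an integer $L$. Put $\ell=\lceil\eta k\rceil$. Let $\mu_k$ be the law of the estimate for the first $L$ blocks of the encoder's output. By compactness, we may pass to a subsequence along which $\mu_k$ converges weakly to a law $\mu$ on $\St(A)^L$. For $1\le b\le L$, define the closed set
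\[
\cG_{s,b}=\Big\{\brho:\ \eta\sum_{i\le b}\big(I_s(\rho_i)+I_{s'}(\rho_i)\big)\ge2\ \text{ for every $s'$ covered by $s$}\Big\}.
\]

\begin{proposition}\label{prop:stop}
Along this subsequence, $\limsup_k\Pr_s(\tau\le b\ell)\le\mu(\cG_{s,b})$ for every $s$ and $1\le b\le L$.
\end{proposition}

The same law $\mu$ serves all channels. We first deduce the two theorems.

\begin{IEEEproof}[Proof of Theorem~\ref{th:lb}]
Take $L=1$ and any $\eta$ with $\eta\max_\rho(I_s(\rho)+I_{s'}(\rho))<2$. Then $\cG_{s,1}$ is empty, so $\Pr_s(\tau\le\ell)\to0$ and $T_s\ge\eta$. This proves the first inequality. The second follows from $I_s\le Q_s$ and $I_{s'}\le Q_{s'}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the converse in Theorem~\ref{th:main}]
Each channel is degradable, so $I_s$ is concave with maximum $Q_s$ \cite{DS,YHD}. It vanishes on pure states and is therefore nonnegative. If $\rho^\circ$ is the average of $n$ maximizers, one for each channel, then $c=\min_sI_s(\rho^\circ)>0$.

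Extend each $\brho\in\St(A)^L$ by setting $\rho_i=\rho^\circ$ for $i>L$. Let $\theta_s(\brho)=\eta b$, where $b$ is the least integer such that
\[
\eta\sum_{i\le b}\big(I_s(\rho_i)+I_{s'}(\rho_i)\big)\ge2\quad\text{for all }s'.
\]
Then $\theta_s\le L\eta+1/c+\eta$, so the vector $\boldsymbol\theta=(\theta_s)_s$ takes finitely many values. Each value lies in $\cT_0$. To see this, replace the inputs between consecutive distinct decoding times, starting from time zero, by their average. This leaves at most $n$ phases and, by concavity, preserves \eqref{eq:rule}. Hence $\E_\mu\boldsymbol\theta\in\conv\cT_0$.

Since the $I_s$ are nonnegative, $\cG_{s,b}=\{\theta_s\le\eta b\}$. Also $\E_s[\tau]\ge\ell\sum_{b=1}^L\Pr_s(\tau>b\ell)$. Proposition~\ref{prop:stop} therefore gives
\[
T_s\ge\eta\sum_{b=1}^L\mu(\theta_s>\eta b)\ge\E_\mu\min\{\theta_s,L\eta\}-\eta .
\]
Together with the upper bound on $\theta_s$, this implies
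\[
\E_\mu\theta_s\le\Big(1+\frac{1/c+\eta}{L\eta}\Big)(T_s+\eta)\qquad\text{for all }s.
\]
Letting $L\to\infty$ and then $\eta\to0$ places $\bT$ in the closure of $\conv\cT_0+[0,\infty)^{\cS}$.
\end{IEEEproof}

It remains to prove Proposition~\ref{prop:stop}. For a continuous real function $f$ on $\St(X)^b$, define the operator
\[
\hat f=\sum_{x_1,\dots,x_{b\ell}}f(\omega_1^*,\dots,\omega_b^*)\,M_{x_1}\otimes\dots\otimes M_{x_{b\ell}}.
\]
Its expectation in a state is the mean of $f$ at the estimate. The map $f\mapsto\hat f$ is linear, positive and unital.

The next two lemmas are proved in Appendix~\ref{app:lemmas}. In both, $b$ is fixed, $\ell\to\infty$, and norms are operator norms. The estimates thus apply to all inputs, however entangled.

\begin{lemma}\label{lem:calculus}
Let $f,g$ be continuous real functions on $\St(X)^b$.
\begin{enumerate}
\item $\|\hat f\hat g-\widehat{fg}\|\to0$.
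\item Let $V:A\to XX'$ be an isometry, and let $\cK:A\to X$ be the channel it induces, applied coordinatewise to tuples of states. Then $\|\hat gV^{\otimes b\ell}-V^{\otimes b\ell}\,\widehat{g\circ\cK}\|\to0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:projector}
Let $g:\St(FE)^b\to[0,1]$ be continuous and vanish wherever $\sum_iH(F|E)_{\omega_i}>y$. For every $\delta>0$ and all large $\ell$, there is a projector $\Pi$ on $(FE)^{b\ell}$ such that
\[
\tr_{F^{b\ell}}\Pi\le2^{\ell(y+\delta)}\one,\qquad\|(\one-\Pi)\hat g\|\to0 .
\]
\end{lemma}

The last lemma is a one-shot version of the argument following \eqref{eq:identity}. Subscripts on vectors denote their marginals.

\begin{lemma}\label{lem:oneshot}
Let $\Psi$ be a unit vector on $RFEE'Z$, with $\dim R=2^k$ and $\Psi_{RE'}=2^{-k}\one_R\otimes\sigma$. Let $\Pi$ be a projector and $G$ a contraction on $FE$, and let $\Pi'$ be a projector and $G'$ a contraction on $FE'$. Suppose that $\tr_F\Pi\le\kappa\one$ and $\tr_F\Pi'\le\kappa'\one$. Then every $\Lambda\ge0$ on $RFE'$ with $\tr_R\Lambda\le2^{-k}\one$ satisfies
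\[
\|\Lambda^{1/2}G'\Pi'\Pi G\Psi\|^2\le\kappa\kappa'2^{-2k}.
\]
\end{lemma}

\begin{IEEEproof}
Put $Y=RE'Z$ and $\varphi=\Pi G\Psi$. Write $\varphi=\sum_a|a\rangle|z_a\rangle$, where the $|a\rangle$ form an orthonormal basis of the range of $\Pi$. For a unit vector $e$ in $E$, the vectors $f_a=\langle e|a\rangle\in F$ satisfy $\sum_a\|f_a\|^2=\langle e|\tr_F\Pi|e\rangle\le\kappa$. For $w\in FY$, Cauchy--Schwarz gives
\[
|\langle w\otimes e|\varphi\rangle|^2=\Big|\sum_a\langle w|f_a\otimes z_a\rangle\Big|^2
\le\kappa\sum_a\|\langle z_a|w\rangle\|^2=\kappa\langle w|\one_F\otimes\varphi_Y|w\rangle .
\]
Maximizing over $e$ shows that $\varphi_{FY}\le\kappa\one_F\otimes\varphi_Y$. Since $\Pi G$ is a contraction on $FE$, we also have $\varphi_{RE'}\le\Psi_{RE'}$. Tracing out $Z$ gives
\[
\varphi_{RFE'}\le\kappa2^{-k}\,\one_R\otimes\one_F\otimes\sigma .
\]
The quantity in the lemma is therefore at most
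\[
\kappa2^{-k}\tr\big[(\tr_R\Lambda)\,G'\Pi'(\one_F\otimes\sigma)\Pi'G'^\dagger\big]
\le\kappa2^{-2k}\tr\big[\Pi'(\one_F\otimes\sigma)\big]\le\kappa\kappa'2^{-2k}.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:stop}]
Put $t=b\ell$, and regard $\cG=\cG_{s,b}$ as a subset of $\St(A)^b$. Let $\psi$ on $RA^tZ$ purify $(\id\otimes\cE_t)(\Phi)$, and put
\[
\Lambda_A=\big(\id_R\otimes(\cD_t\circ\cN_s^{\otimes t})^\dagger\big)(\Phi),\qquad0\le\Lambda_A\le\one .
\]
The probability of stopping by time $t$ and then failing the test $\Phi$ is at most $\epsilon_k$. Hence
\begin{equation}\label{eq:stop}
\Pr\nolimits_s(\tau\le t)\le\|\Lambda_A^{1/2}\psi\|^2+\epsilon_k .
\end{equation}
We claim that every $\brho\notin\cG$ has an open neighborhood $\mathcal U$ such that
\begin{equation}\label{eq:local}
\|\Lambda_A^{1/2}\hat f\psi\|\to0
\end{equation}
for every continuous $f:\St(A)^b\to[0,1]$ supported in $\mathcal U$.

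The claim implies the proposition. By a finite partition of unity, \eqref{eq:local} extends to every continuous $[0,1]$-valued $f$ whose support is disjoint from $\cG$. Write $\psi=\hat f\psi+(\one-\hat f)\psi$ in \eqref{eq:stop}, and use $(\one-\hat f)^2\le\one-\hat f$. This gives
\[
\limsup_k\Pr\nolimits_s(\tau\le t)\le\lim_k\langle\psi|\one-\hat f|\psi\rangle=\int(1-f)\,d\mu .
\]
Now let $f$ increase to the indicator of the complement of $\cG$. We prove the claim in three steps.

\textbf{Dilation:}
Choose $s'$ covered by $s$ with $\eta\sum_{i\le b}(I_s(\rho_i)+I_{s'}(\rho_i))<2$. Let $\tilde\cN$ apply $\cN_s$ with probability $1-\gamma$ and the identity with probability $\gamma$, and tell the receiver which occurred. Its coherent information is $(1-\gamma)I_s+\gamma H$. Fix $\gamma>0$ so small that the strict inequality persists with this function in place of $I_s$.

The channel $\tilde\cN$ is injective as a linear map. It can be degraded to $\cN_s$, and hence to $\cN_{s'}^c$. Let $V:A\to FEE'$ be the isometry of \eqref{eq:identity} for the pair $\tilde\cN,\cN_{s'}$. Let $\cK:A\to FE$ and $\cK':A\to FE'$ be the channels it induces. Then $\cK'$ is injective.

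Since $FE'$ can simulate the output of $\cN_s$, the decoder can be run on $(FE')^t$. Pulling $\Phi$ back through this trace-nonincreasing map gives an operator $\Lambda\ge0$ on $R(FE')^t$ with
\[
(V^{\otimes t})^\dagger\Lambda V^{\otimes t}=\Lambda_A,\qquad\tr_R\Lambda\le2^{-k}\one .
\]

\textbf{Decoupling:}
Put $\Psi=V^{\otimes t}\psi$. Run the code on channel $s'$, keeping the environments $E'^t$ of the first $t$ uses. The decoder stops almost surely, because its expected time is finite. The final state on $R\hat ME'^t$ has marginal $\Psi_{RE'^t}$, and it passes the test $\Phi$ with probability at least $1-\epsilon_k$. Projecting a purification onto $\Phi$ shows that this state has squared fidelity at least $1-\epsilon_k$ with $\Phi\otimes\sigma$, for some state $\sigma$. By Uhlmann's theorem, after enlarging $Z$, there is a unit vector $\Psi'$ with
\[
\Psi'_{RE'^t}=2^{-k}\one_R\otimes\sigma,\qquad\|\Psi-\Psi'\|\le\sqrt{2\epsilon_k}.
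\]

\textbf{Localization:}
Let $\mathsf h=\sum_iH(F|E)$ on $\St(FE)^b$ and $\mathsf h'=\sum_iH(F|E')$ on $\St(FE')^b$. By \eqref{eq:identity}, we can choose $y>\mathsf h(\cK\brho)$, $y'>\mathsf h'(\cK'\brho)$ and $\delta>0$ such that
\begin{equation}\label{eq:slack}
\eta(y+y'+4\delta)<2 .
\end{equation}
Let $\mathcal U$ be the open set where $\mathsf h\circ\cK<y$ and $\mathsf h'\circ\cK'<y'$, and let $f$ be as in the claim.

Choose a continuous $g:\St(FE)^b\to[0,1]$ that equals $1$ where $\mathsf h\le y$ and $0$ where $\mathsf h\ge y+\delta$. Since $\cK'$ is injective, Tietze's theorem gives a continuous $g':\St(FE')^b\to[0,1]$ with $g'\circ\cK'=f$. Multiplying by a similar cutoff in $\mathsf h'$ preserves this identity and makes $g'$ vanish where $\mathsf h'\ge y'+\delta$. Then $(g'\circ\cK')(g\circ\cK)=f$.

Let $\Pi,\Pi'$ be the projectors of Lemma~\ref{lem:projector} for $g,g'$. They satisfy the hypotheses of Lemma~\ref{lem:oneshot} with $\kappa=2^{\ell(y+2\delta)}$ and $\kappa'=2^{\ell(y'+2\delta)}$. By Lemmas~\ref{lem:calculus} and \ref{lem:projector}, up to errors of vanishing norm,
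\[
V^{\otimes t}\hat f\psi\ \approx\ \hat g'\hat g\Psi\ \approx\ \hat g'\Pi'\Pi\hat g\Psi' .
\]
Lemma~\ref{lem:oneshot} now gives
\[
\|\Lambda_A^{1/2}\hat f\psi\|=\|\Lambda^{1/2}V^{\otimes t}\hat f\psi\|\le2^{\ell(y+y'+4\delta)/2-k}+o(1),
\]
where the errors remain $o(1)$ because $\Lambda\le\one$. By \eqref{eq:slack}, the right side tends to zero.
\end{IEEEproof}

\section{Conclusions}
The accumulation principle behind \cite{LS} does not extend to quantum messages. For mutually degradable families its exact replacement is \eqref{eq:rule}: a receiver is credited with the average of its own accumulated coherent information and that of the channel which has accumulated the least. For general families this rule remains achievable, but the last example exceeds the rate $(Q_s+Q_{\min})/2$. We do not determine the optimal ratio for general families.

\appendices

\section{Proof of Theorem~\ref{th:ea}}\label{app:ea}

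Let channel $1$ be noiseless and channel $2$ be $\cN$, and write $Q_E=Q_E(\cN)$. Then $I_1=H$, $Q_1=\log d$, and $1$ covers $2$. Theorem~\ref{th:lb} gives $1/T_1\le Q_E$. Hence $\CR\le Q_E/\log d$ and $\regret\ge\log d-Q_E$.

For the other direction, let $\rho$ satisfy $H(\rho)+I_2(\rho)=2Q_E$. Since $I_2\le H$, we have $I_2(\rho)\le Q_E\le H(\rho)$. Choose $v$ and a state $\sigma$ on $A^v$ such that $q=I_c(\sigma,\cN^{\otimes v})/v$ is positive and close to $Q_2$.

Apply Theorem~\ref{th:main} to the $v$-th tensor powers of the two channels, with inputs $\rho^{\otimes v}$ and $\sigma$. Measured in uses of the original channels, take the phase lengths
\[
\Delta_1=\frac1{Q_E},\qquad\Delta_2=\frac{1-I_2(\rho)/Q_E}{q}.
\]
At $T_1=\Delta_1$ we have $J_1\ge1$ and $J_1+J_2=2$. At $T_2=\Delta_1+\Delta_2$ we have $J_1\ge1$ and $J_2=1$. Thus \eqref{eq:rule} holds. Since $q\le Q_2\le Q_E$,
\[
qT_2=\frac{q+Q_E-I_2(\rho)}{Q_E}\le\frac{H(\rho)}{Q_E}\le\frac{\log d}{Q_E}.
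\]
As $q\to Q_2$, both channels obtain at least the fraction $Q_E/\log d$ of their capacities. The regret on channel $s$ is then at most $Q_s(1-Q_E/\log d)\le\log d-Q_E$. \hfill$\blacksquare$

\section{Proofs of Lemmas~\ref{lem:calculus} and \ref{lem:projector}}\label{app:lemmas}

These lemmas adapt known tools: de Finetti reductions \cite{CKR,DSW}, the calculus of mean-field observables \cite{RW}, and spectrum estimation \cite{KW,CM}.

For $\bom\in\St(X)^b$, put $\bom^\ell=\bigotimes_i\omega_i^{\otimes\ell}$. Call an operator symmetric if it commutes with all permutations within each block. For a symmetric projector $P$ and a symmetric $G\ge0$, we claim that
\begin{equation}\label{eq:df}
\|PGP\|\le\poly(\ell)\max_{\bom}\ \tr(P\bom^\ell)\tr(G\bom^\ell).
\end{equation}
Assume $PGP\ne0$, and let $\xi$ be the canonical purification of the maximally mixed state on its top eigenspace. Then $P\xi=\xi$, and $\xi$ lies in the product of the $b$ symmetric subspaces of $(X\otimes X)^{\otimes\ell}$. This product has dimension $D=\poly(\ell)$. Its projector is $D\int|\vartheta\rangle\langle\vartheta|\,d\vartheta$, where $\vartheta=\bigotimes_i\vartheta_i^{\otimes\ell}$ and the $\vartheta_i$ are independent Haar-random unit vectors. Therefore
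\[
\|PGP\|^{1/2}=\|G^{1/2}\xi\|\le D\max_\vartheta|\langle\vartheta|\xi\rangle|\,\|G^{1/2}\vartheta\|\le D\max_\vartheta\|P\vartheta\|\,\|G^{1/2}\vartheta\|,
\]
which proves \eqref{eq:df}.

In the state $\bom^\ell$, Hoeffding's inequality shows that $\tilde\omega_i$, and hence $\omega_i^*$, is within any fixed distance of $\omega_i$ except with exponentially small probability. This holds uniformly in $\bom$. By \eqref{eq:df} with $P=\one$, the measurement operator of the event $\max_i\|\tilde\omega_i-\omega_i^*\|>\gamma$ has vanishing norm for every $\gamma>0$. For a polynomial $f$, replacing $\omega_i^*$ by $\tilde\omega_i$ in the definition of $\hat f$ therefore changes it by $o(1)$ in norm.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:calculus}]
Since $\|\hat f\|\le\max|f|$, the Stone--Weierstrass theorem reduces both parts to monomials $f=\prod_{a=1}^r\tr(Y_a\omega_{i_a})$ with $Y_a$ Hermitian. Let $\overline Y^{(i)}$ be the average of $Y$ over the $\ell$ positions of block $i$. Then
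\begin{equation}\label{eq:monomial}
\Big\|\hat f-\prod_{a=1}^r\overline{Y_a}^{(i_a)}\Big\|\to0 .
\end{equation}
Indeed, replace $\omega_i^*$ by $\tilde\omega_i$, and expand both operators as averages of $\ell^r$ bounded terms. Since $\sum_x\tr(YO_x)M_x=Y$, the terms with distinct positions agree. The remaining terms form an $O(1/\ell)$ fraction. Part 1 follows from \eqref{eq:monomial}.

For part 2, put $Y'=\cK^\dagger(Y)$ and $C=(Y\otimes\one)V-VY'$, so that $V^\dagger C=0$. The operator
\[
\overline Y^{(i)}V^{\otimes b\ell}-V^{\otimes b\ell}\,\overline{Y'}^{(i)}
\]
is an average of $\ell$ tensor products, each with one factor $C$ and all other factors $V$. Their ranges are pairwise orthogonal, so its norm is at most $\|C\|/\sqrt\ell$. Apply this to each factor in \eqref{eq:monomial}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:projector}]
For a Young diagram $\lambda$ with $\ell$ boxes and at most $\dim X$ rows, let $d_\lambda$ be the dimension of the corresponding irreducible representation of the symmetric group. Let $P_\lambda^X$ project onto its isotypic component in $X^\ell$. There are polynomially many such diagrams, and the standard estimates are \cite{KW,CM,Hayashi}
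\begin{gather*}
\operatorname{rank}P_\lambda^X\le\poly(\ell)\,2^{\ell H(\lambda/\ell)},\qquad d_\lambda\ge2^{\ell H(\lambda/\ell)}/\poly(\ell),\\
\tr(P_\lambda^X\omega^{\otimes\ell})\le\poly(\ell)\,2^{-\ell D(\lambda/\ell\,\|\,\operatorname{spec}\omega)},
\end{gather*}
where the spectrum is in decreasing order and $D(\cdot\|\cdot)$ is relative entropy.

The projector $P_\nu^E$ commutes with all permutations of $(FE)^\ell$, and hence with $P_\lambda^{FE}$. The operator $\tr_{F^\ell}(P_\lambda^{FE}P_\nu^E)$ is positive, commutes with permutations, and is supported on the $\nu$-component. Each of its nonzero eigenvalues thus has multiplicity at least $d_\nu$. Its trace is at most $\operatorname{rank}P_\lambda^{FE}$, so
\[
\big\|\tr_{F^\ell}(P_\lambda^{FE}P_\nu^E)\big\|\le\poly(\ell)\,2^{\ell(H(\lambda/\ell)-H(\nu/\ell))}.
\]
Let $\Pi$ be the sum of the projectors $\bigotimes_iP_{\lambda_i}^{FE}P_{\nu_i}^E$ over all tuples with
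\[
\sum_i\big(H(\lambda_i/\ell)-H(\nu_i/\ell)\big)\le y+\delta/2 .
\]
The required bound on its partial trace follows for large $\ell$.

If $\sum_iH(F|E)_{\omega_i}\le y+\delta/4$, then $\tr((\one-\Pi)\bom^\ell)$ is exponentially small, by the spectrum estimate and a union bound. Otherwise $\tr(\hat g\bom^\ell)$ is exponentially small, by Hoeffding's inequality. Both bounds are uniform in $\bom$, by uniform continuity of entropy. Apply \eqref{eq:df} with $P=\one-\Pi$ and $G=\hat g$. Since $\hat g^2\le\hat g$, we obtain $\|(\one-\Pi)\hat g\|^2\le\|P\hat gP\|\to0$.
\end{IEEEproof}

\end{document}
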